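# A short proof of finite sample confidence bounds for the covariance function of a Gaussian time series

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62M10; Secondary 62G15.

*Key words and phrases.* sample autocovariance, confidence bands, local stationarity, Gaussian quadratic forms.

**Abstract.** Giurcanu and Spokoiny (2002) gave nonasymptotic confidence intervals and bands for the covariance function of a stationary or nearly stationary zero mean Gaussian process. They assume summably dominated covariances, a lower bound on the variance of the sample covariances, and explicit restrictions on the lags and tuning parameters. We derive their four coverage theorems, with the stated constants, from one elementary and self-contained argument. As is implicit in the original results, the critical value must be at least the measure of nonstationarity. One hypothesis and one correction term turn out to be unnecessary.

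## 1 Introduction

Suppose that $X=(X_0,\dots,X_{n-1})^\top$, $n\ge2$, is a centered Gaussian vector with covariance matrix $V=(r_{s,t})$. If the series is stationary, or nearly so, its covariance at lag $k$ is estimated by
$$\widehat r_k=\frac1{n-k}\sum_{s=0}^{n-k-1}X_sX_{s+k}.$$
The classical confidence intervals around $\widehat r_k$ rest on asymptotic normality, see Brockwell and Davis (1991). Giurcanu and Spokoiny (2002), cited below as GS, studentized $\widehat r_k$ by a banded plug-in estimator of its variance and bounded the coverage probability for fixed $n$. Their main result has four versions, Theorems 5.1–5.4, which treat intervals and bands with and without stationarity. All our references and comparisons are to that preprint. Van Bellegem and von Sachs (2008) follow a similar scheme for wavelet spectra, with an asymptotic remainder. We know of no other proof of the GS theorems.

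The proof in GS imports a deviation inequality for quadratic forms from Spokoiny (2002). It controls the variance estimator by a Taylor expansion in the $n$ entries of a Toeplitz matrix, with bounds for the gradient and the Hessian. A further comparison, through the covariance matrix of an approximating stationary process, handles the nonstationary case.

We keep the general plan of GS, a union bound combined with an event on which the variance is not much underestimated. However, we compare the estimated covariance matrix directly with $V$ by means of the identity
$$ab-a'b'=(a-a')b+a'(b-b'). \tag{1.1}$$
This replaces both the Taylor expansion and the second comparison, and the stationary case needs no separate treatment.

We also prove the deviation inequality from scratch, which settles a point about the constants. The inequality quoted in GS bounds each tail by $e^{-\lambda^2/4}$, whereas their theorems use this bound for both tails together. Adding the tails would cost a factor 2, as it does in the usual two-sided inequalities, see e.g. Skórski (2027). Huber (2018) saves such a factor by smoothing or under conditions on the density. We save it by realizing the two exponentially tilted laws on one probability space, where the two tail events are almost disjoint. Tilting goes back to Cramér (1938). The Laplace transform computation and the lower tail bound (2.6) are standard, see Laurent and Massart (2000, Lemma 1).

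Section 2 lists the assumptions and two properties of $\widehat r_k$. Section 3 treats the variance estimator. The coverage theorem is stated in Section 4, and Section 5 contains the proofs.

## 2 Variance and deviations of $\widehat r_k$

Three conditions are assumed throughout. First, for an even nonnegative sequence $(r_u^*)_{u\in\mathbb Z}$,
$$|r_{s,t}|\le r^*_{t-s},\qquad K_1=\sum_{u\in\mathbb Z}r_u^*<\infty. \tag{2.1}$$
Second, for some $s_0>0$, the variance $\sigma_k^2=\operatorname{Var}(\widehat r_k)$ satisfies
$$\sigma_k^2\ge s_0^2/(n-k),\qquad 0\le k\le n/3. \tag{2.2}$$
Third, for some numbers $\overline r_k$ and some $\delta_n\ge0$,
$$|r_{s,s+k}-\overline r_k|\le\delta_n\sigma_k,\qquad s,k\ge0,\quad s+k<n. \tag{2.3}$$
These correspond to (3.1), (3.5) and (3.3) of GS. A stationary process with covariances $r_k$ is the special case $\overline r_k=r_k$, $r_u^*=|r_u|$, $\delta_n=0$. Put
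$$v_0=2\sum_{u\in\mathbb Z}(r_u^*)^2,\qquad C_1=\frac{2s_0}{3K_1},\qquad L_k=C_1\sqrt{n-k},$$
$$\mu_k=\boldsymbol E\widehat r_k,\qquad Z_k=(\widehat r_k-\mu_k)/\sigma_k.$$

Let $A_k$ be the $n\times n$ matrix with entries $(\mathbf 1_{\{s-t=k\}}+\mathbf 1_{\{t-s=k\}})/(2(n-k))$, so that $\widehat r_k=X^\top A_kX$. For a symmetric matrix $W=(w_{s,t})$, multiplying out gives
$$S_k(W):=2\operatorname{tr}\big[(A_kW)^2\big]=\frac1{(n-k)^2}\sum_{s,t=0}^{n-k-1}\big(w_{s,t}\,w_{s+k,t+k}+w_{s,t+k}\,w_{s+k,t}\big). \tag{2.4}$$
After diagonalization, $\widehat r_k-\mu_k$ has the law of $\sum_i b_i(\xi_i^2-1)$, where the $\xi_i$ are independent standard normal and the $b_i$ are the eigenvalues of $V^{1/2}A_kV^{1/2}$. This yields the familiar formula $\sigma_k^2=2\sum_i b_i^2=S_k(V)$.

**Proposition 2.1.** *Under (2.1) and (2.2), $\sigma_k^2\le v_0/(n-k)$ for all $k$. Moreover, $s_0^2\le v_0$, and $s_0\le K_1$ if $n\ge3$.*

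**Proposition 2.2.** *Assume (2.1) and (2.2). If $0\le k\le n/3$ and $0<t\le L_k$, then*
$$\boldsymbol P(|Z_k|\ge t)\le\big(1+e^{-L_k^2/4}\big)\,e^{-t^2/4}. \tag{2.5}$$
*In addition, for every $t>0$,*
$$\boldsymbol P(Z_0\le-t)\le e^{-t^2/2}. \tag{2.6}$$

## 3 The plug-in estimator of the variance

Fix an integer $m_n'$ with $1\le m_n'\le1+n/3$. Since $\sqrt n\le1+n/3$, this includes the range $m_n'\le n^\alpha$, $\alpha<1/2$, of GS. Their estimator is
$$\widetilde\sigma_k^2=S_k(\widetilde V),\qquad \widetilde V=\big(\widehat r_{|s-t|}\,\mathbf 1_{\{|s-t|<m_n'\}}\big)_{s,t=0,\dots,n-1}.$$
We need only one deterministic fact about $S_k$. By the $u$th diagonal of a matrix we mean its entries $(s,t)$ with $t-s=u$.

**Proposition 3.1.** *Assume (2.1). Let $W=(w_{t-s})$ be a symmetric Toeplitz matrix such that, on every diagonal of $V-W$, the absolute values of the entries sum to at most $nd$. Then*
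$$|\sigma_k^2-S_k(W)|\le\frac{2nd}{(n-k)^2}\Big(K_1+\sum_{|u|<n}|w_u|\Big).$$

For $\lambda_n>0$, the accuracy of $\widetilde\sigma_k^2$ will be measured as in (4.5) and (4.6) of GS, by
$$\varepsilon=\frac{(\lambda_n+\delta_n)\sqrt{v_0n}}{n-m_n'},\qquad R=\sum_{j=m_n'}^{n-1}r_j^*,\qquad \tau_n=m_n'\varepsilon+R.$$

## 4 Confidence intervals and bands

One statement, for an arbitrary set of lags, covers both intervals and bands.

**Theorem 4.1.** *Let $X$ be a zero mean Gaussian vector satisfying (2.1)–(2.3), and let $1\le m_n'\le 1+n/3$ and $\lambda_n>0$. Let $\mathcal K\subset\{0,\dots,[n/3]\}$ be nonempty, and suppose that for all $k\in\mathcal K$*
$$\delta_n\le\lambda\le C_1\sqrt{n-k},\qquad \gamma_k:=\frac{4nK_1\tau_n}{(n-k)s_0^2}<1.$$
*Then, outside an event of probability at most*
$$|\mathcal K|\,e^{-(\lambda-\delta_n)^2/4}+m_n'e^{-\lambda_n^2/4},$$
*we have for all $k\in\mathcal K$*
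$$\widetilde\sigma_k^2>0\qquad\text{and}\qquad|\widehat r_k-\overline r_k|<\lambda(1-\gamma_k)^{-1/2}\,\widetilde\sigma_k.$$

In Section 5 of GS the lag ranges from zero to a prescribed $m_n\le[n/3]$, and the results are expressed through
$$\psi_n=\frac{4n^2K_1\tau_n}{(n-m_n)^2}.$$
For $k\le m_n$ we have $\gamma_k\le(n-k)\psi_n/(ns_0^2)\le\psi_n/s_0^2$. The choices $\mathcal K=\{k\}$ and $\mathcal K=\{0,\dots,m_n-1\}$ therefore give the following bounds, in which an outcome with $\widetilde\sigma_k^2\le0$ counts as a failure of coverage.

**Corollary 4.2.** *Let $X$, $m_n'$ and $\lambda_n$ be as in Theorem 4.1, and let $m_n\le[n/3]$ and $\lambda\ge\delta_n$.*

*(i) If $0\le k\le m_n$, $\lambda\le C_1\sqrt{n-k}$ and $(n-k)\psi_n<ns_0^2$, then for $\lambda'\ge\lambda\big(1-\frac{(n-k)\psi_n}{ns_0^2}\big)^{-1/2}$*
$$\boldsymbol P\big(|\widehat r_k-\overline r_k|\ge\lambda'\widetilde\sigma_k\big)\le e^{-(\lambda-\delta_n)^2/4}+m_n'e^{-\lambda_n^2/4}.$$

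*(ii) If $m_n\ge1$, $\lambda\le C_1\sqrt{n-m_n}$ and $\psi_n<s_0^2$, then for $\lambda'\ge\lambda(1-\psi_n/s_0^2)^{-1/2}$*
$$\boldsymbol P\Big(\max_{0\le k<m_n}\frac{|\widehat r_k-\overline r_k|}{\widetilde\sigma_k}\ge\lambda'\Big)\le m_ne^{-(\lambda-\delta_n)^2/4}+m_n'e^{-\lambda_n^2/4}.$$

**Remark 4.1.** For a stationary process, (i) and (ii) give Theorems 5.1 and 5.2 of GS. Their Theorems 5.3 and 5.4 define $\lambda'$ with
$$\psi_n''=\psi_n+2n^2K_1\delta_n\sqrt{v_0}\,(n-m_n)^{-5/2}$$
in place of $\psi_n$, and they follow because $\psi_n''\ge\psi_n$. Thus the added term can be dropped, and so can their hypothesis $\lambda_n\le C_1\sqrt{n-m_n'}$.

**Remark 4.2.** Evenness of $r^*$ is no restriction. Replacing $r_u^*$ by $\min(r_u^*,r_{-u}^*)$ preserves (2.1) and does not increase $K_1$, $v_0$ or $\tau_n$.

The condition $\lambda\ge\delta_n$ is not printed in Theorems 5.3 and 5.4 of GS. It is implicit there, since their Proposition 3.3 is applied at the level $\lambda-\delta_n$. It cannot simply be omitted. As $\lambda,\lambda'\downarrow0$, the probability in (i) tends to one, while the bound tends to $e^{-\delta_n^2/4}+m_n'e^{-\lambda_n^2/4}$, which may be less than one.

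## 5 Proofs

### Proof of Propositions 2.1 and 3.1

Group the terms of (2.4) by $u=t-s$. Within a group, both factors of the first product lie on diagonal $u$, and the factors of the second lie on diagonals $u+k$ and $u-k$. Each factor runs through at most $n-k$ positions of its diagonal, without repetition.

Taking $W=V$ and using the Cauchy–Schwarz inequality, we get
$$(n-k)\sigma_k^2\le\sum_{u\in\mathbb Z}\big((r_u^*)^2+r_{u+k}^*r_{u-k}^*\big)\le v_0.$$
For $k=1$ the sum consists of distinct terms of the expansion of $(\sum_ur_u^*)^2$, so it is also at most $K_1^2$. Together with (2.2), this proves Proposition 2.1.

For Proposition 3.1, apply (1.1) to each product, with $a,b$ the entries of $V$ and $a',b'$ those of $W$. A group of products with factors on diagonals $i$ and $j$ contributes at most $nd\,(r_j^*+|w_i|)$ to $(n-k)^2|S_k(V)-S_k(W)|$. Summing over $(i,j)=(u,u)$ and $(i,j)=(u+k,u-k)$ gives the claim. ∎

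### Proof of Proposition 2.2

Write $L=L_k$. The operator norm of a symmetric matrix is at most its largest absolute row sum, so $\|V\|\le K_1$ and $\|A_k\|\le1/(n-k)$. By (2.2), $Z_k$ therefore has the law of a variable of the form
$$Z=\sum_ia_i(\xi_i^2-1),\qquad 2\sum_ia_i^2\le1,\qquad|a_i|\le\frac2{3L}. \tag{5.1}$$

Consider any $Z$ satisfying (5.1), and let $0<t\le L$. Put $u_i=2ta_i/3$, so that $|u_i|\le4/9$ and $\sum_iu_i^2\le2t^2/9$, and define
$$Z^\pm=\sum_ia_i\Big(\frac{\xi_i^2}{1\mp u_i}-1\Big).$$
Rescaling each coordinate in the Gaussian integral gives
$$\boldsymbol E\big[e^{\pm tZ/3}\mathbf 1_{\{\pm Z\ge t\}}\big]=M_\pm\,\boldsymbol P(\pm Z^\pm\ge t),\qquad \log M_\pm=\frac12\sum_i\big(\mp u_i-\log(1\mp u_i)\big).$$
For $|u|\le4/9$, the power series shows that
$$-u-\log(1-u)\le u^2\Big(\frac12+\frac{|u|}3+\frac{u^2}{4(1-|u|)}\Big)\le\frac34u^2.$$
Hence $M_\pm\le e^{t^2/12}$. Since $e^{\pm tZ/3}\ge e^{t^2/3}$ on $\{\pm Z\ge t\}$, we obtain
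$$\boldsymbol P(\pm Z\ge t)\le e^{-t^2/4}\,\boldsymbol P(\pm Z^\pm\ge t). \tag{5.2}$$
Adding the two inequalities yields
$$\boldsymbol P(|Z|\ge t)\le e^{-t^2/4}\big(1+\boldsymbol P(B)\big),\qquad B=\{Z^+\ge t\}\cap\{Z^-\le-t\}.$$

Let $T=2\sum_ia_i^2\xi_i^2$, so that $\boldsymbol ET\le1$. On $B$,
$$2t\le Z^+-Z^-=\frac{2t}3\sum_i\frac{2a_i^2\xi_i^2}{1-u_i^2}\le\frac{2t}3\cdot\frac{81}{65}\,T.$$
Thus on $B$ we have $T\ge65/27>7/3$, and so $Z':=\frac{3L}4(T-\boldsymbol ET)\ge L$. But $Z'$ is again of the form (5.1), because its coefficients are $\frac{3L}2a_i^2\le|a_i|$. Applying (5.2) to $Z'$ at the level $L$ gives $\boldsymbol P(B)\le e^{-L^2/4}$, which proves (2.5).

For $k=0$ all $a_i$ are nonnegative. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$, we have for every $t>0$
$$\log\boldsymbol Ee^{-tZ}=\frac12\sum_i\big(2ta_i-\log(1+2ta_i)\big)\le\frac{t^2}2.$$
Markov's inequality now gives (2.6). ∎

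### Proof of Theorem 4.1

Write $m=m_n'$ and
$$p=|\mathcal K|e^{-(\lambda-\delta_n)^2/4},\qquad q=me^{-\lambda_n^2/4}.$$
We may assume that $p+q<1$, and in particular that $\lambda>\delta_n$.

The condition $\gamma_k<1$ implies $4K_1\tau_n<s_0^2$, while $\tau_n\ge\lambda_ns_0/\sqrt n$ by Proposition 2.1. Hence $\lambda_n<\frac38C_1\sqrt n$, and so
$$\sqrt2\,\lambda_n\le L_j,\qquad 0\le j\le n/3. \tag{5.3}$$

Next, $\mu_j$ is the average of the $n-j$ numbers $r_{s,s+j}$, which all lie within $\delta_n\sigma_j$ of $\overline r_j$. Their standard deviation is therefore at most $\delta_n\sigma_j$, and so is their mean absolute deviation from $\mu_j$. Consequently, for every real $w$,
$$|\mu_j-\overline r_j|\le\delta_n\sigma_j,\qquad\sum_s|r_{s,s+j}-w|\le n\big(|w-\mu_j|+\delta_n\sigma_j\big). \tag{5.4}$$
Note also that $|\mu_j|\le r_j^*$. For $j<m$, Proposition 2.1 gives $(\lambda_n+\delta_n)\sigma_j\le\varepsilon$. For $j\ge m$, the $j$th diagonal of $V$ has absolute sum at most $nR$.

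We now find an event $G$ with $\boldsymbol P(G^c)\le q^2$ on which
$$\sigma_k^2-\widetilde\sigma_k^2\le\frac{4nK_1\tau_n}{(n-k)^2}\qquad\text{for all }k\in\mathcal K. \tag{5.5}$$

*Case $m=1$.* Take $G=\{Z_0>-\lambda_n\}$, so that $\boldsymbol P(G^c)\le q^2$ by (2.6). Put $w=\min(\widehat r_0,\mu_0)\in[0,K_1]$. Then $\widetilde\sigma_k^2=2\widehat r_0^{\,2}\operatorname{tr}A_k^2\ge S_k(wI)$. On $G$ we have $|w-\mu_0|\le\lambda_n\sigma_0$. By (5.4), Proposition 3.1 applies to $W=wI$ with $d=\tau_n$, and it gives (5.5).

*Case $m\ge2$.* Take $G=\{\max_{j<m}|Z_j|<\sqrt2\,\lambda_n\}$. By (2.5) and (5.3),
$$\boldsymbol P(G^c)\le2me^{-\lambda_n^2/2}\le q^2.$$
On $G$, (5.4) shows that Proposition 3.1 applies to $W=\widetilde V$ with $d=\max(\sqrt2\,\varepsilon,R)$. Moreover, $\sum_u|w_u|\le K_1+2\sqrt2\,m\varepsilon$. Thus (5.5) follows once we check that
$$d\,(K_1+\sqrt2\,m\varepsilon)\le K_1(m\varepsilon+R).$$
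Here $n\ge3$, so $s_0\le K_1$ and $m\varepsilon+R=\tau_n<K_1/4$. If $d=\sqrt2\,\varepsilon$, the left side is at most $(\sqrt2+\frac12)K_1\varepsilon\le K_1m\varepsilon$. If $d=R$, the inequality holds because $\sqrt2R\le K_1$.

In both cases, (5.5) and (2.2) give $\widetilde\sigma_k^2\ge(1-\gamma_k)\sigma_k^2>0$ on $G$. Let $H=\{\max_{k\in\mathcal K}|Z_k|<\lambda-\delta_n\}$. On $G\cap H$, (5.4) yields for all $k\in\mathcal K$
$$|\widehat r_k-\overline r_k|<\lambda\sigma_k\le\lambda(1-\gamma_k)^{-1/2}\,\widetilde\sigma_k.$$
Finally, $e^{-L_k^2/4}\le q$ by (5.3), so (2.5) gives $\boldsymbol P(H^c)\le p(1+q)$. Therefore
$$\boldsymbol P(H^c)+\boldsymbol P(G^c)\le p(1+q)+q^2=p+q(p+q)\le p+q.$$
This proves the theorem. ∎
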